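# On Constrained Third-Order Local Minima and Cubic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods can stall at degenerate saddle points. Anandkumar and Ge (COLT 2016) showed how third derivatives lead efficiently to a third-order local minimum, and asked for such an algorithm under constraints. We address two questions: *(i) under which constraints can a third-order local minimum be found in polynomial time? (ii) how much of the guarantee must an efficient algorithm give up?*

Our main tool is an algorithm that matches the maximum of an arbitrary cubic over a ball by using a larger ball. With it we (a) find approximate third-order local minima under any number of smooth constraints whose active gradients are linearly independent, in polynomial time times $m^{O(m)}$, where $m$ counts the active inequalities with vanishing multipliers, (b) show that the loss in the guarantee is, up to constants, the square of the best approximation factor for the spectral norm of a 3-tensor, and (c) prove, under standard complexity assumptions, that neither linear independence nor exponential time in $m$ can be avoided.

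## 1 Introduction

Many training objectives have saddle points that the Hessian does not detect. For a three-layer linear network, the gradient and the Hessian both vanish when all weights are zero [14]. The same happens in third-order tensor decomposition. Anandkumar and Ge [2] proposed to look for a *third-order local minimum*, a point $x$ such that, for some constant $C$,

$$f(y)\ \ge\ f(x)-C\|y-x\|^4$$

for all $y$ near $x$. They gave an efficient algorithm for unconstrained problems, and proved that the fourth-order analogue is NP-hard.

Learning problems often have constraints, such as norm bounds, orthogonality or nonnegativity. Anandkumar and Ge left open the design of a third-order algorithm for this case. To our knowledge, the constrained algorithms found since then either stop at second order or solve an NP-hard subproblem in each iteration. *Can constrained third-order local minima be found efficiently? Which features of the constraints matter? How small can $C$ be?*

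To see the difficulty, consider $f(u,z)=(z-u)^2-u^3$ subject to $u\ge0$. The origin satisfies the second-order necessary conditions and minimizes $f$ on the face $u=0$. Leaving that face costs $u^2$, and optimizing $z$ recovers exactly $u^2$, which leaves a gain of only $u^3$. An algorithm for the $z$-subproblem that recovers a fixed fraction of the optimum misses this gain. In general that subproblem is a cubic in many variables, and is NP-hard.

**Our Contributions**

**Cubic Optimization without Loss in Value.** Let $\alpha$ be any factor within which the spectral norm of a symmetric 3-tensor on $\mathbb R^n$ can be efficiently approximated. One can take $\alpha=O(\sqrt{n/\log n})$. Given an arbitrary cubic and a radius $\delta$, we find a point of norm $O(\alpha\delta)$ whose value matches the maximum over the ball of radius $\delta$, to any additive accuracy. We extend this to hard bounds on $m$ of the variables.

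**Algorithms for Constrained Problems.** We allow any number of smooth, possibly nonconvex, equality and inequality constraints, under a quantitative form of the linear independence constraint qualification. We find $x$ such that

$$f(y)\ \ge\ f(x)-\eta-C\|y-x\|^4\qquad\text{for all feasible }y,$$

where $C$ is polynomially bounded and does not depend on $\eta$. The running time is $m^{O(m)}$ times a polynomial, where $m$ is the number of constraints at which strict complementarity fails. This answers the question of [2].

**The Price of Efficiency.** Suppose there are no constraints and the third derivative of $f$ is $L$-Lipschitz. Exact subproblem solutions would give $C=O(L)$, and we obtain $C=O(\alpha^2L)$. Conversely, any efficient algorithm with constant $C$ yields an $O(\sqrt{C/L})$-approximation of the tensor norm. The two problems are therefore equivalent.

**Computational Hardness.** Under the Exponential Time Hypothesis (ETH), the factor $m^{O(m)}$ cannot be replaced by $2^{o(m)}$. Without linear independence, the problem is NP-hard already for three convex constraints of degree at most two with a strictly feasible point.

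**Paper Outline.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 solves the cubic subproblem, and Section 5 uses it for constrained optimization. Section 6 has the lower bounds, and Section 7 lists open questions.

## 2 Related Work

Cubic regularization [21] and noisy gradient descent [10] reach second-order stationary points. The third-order step of [2] searches an eigenspace of small curvature for a direction in which the third derivative is large. The ellipsoids in our Figure 1 are a weighted version of that idea. Zhu, Han and Jiang [25] give an adaptive third-order method, and Ahmadi and Zhang [1] find local minima of cubic polynomials by semidefinite programming. These third-order results are unconstrained.

Under constraints, Mokhtari, Ozdaglar and Jadbabaie [16] reach second-order points when quadratics can be approximately optimized over the feasible set. For linear constraints, checking second-order conditions is NP-hard [19, 22]. Efficient second-order methods exist when the constraints are few [23] or strict complementarity holds [15]. Our parameter $m$ covers both situations. The recent paper [26] studies the complexity of constrained steps for regularized quadratic models.

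The closest work on higher orders under constraints is by Cartis, Gould and Toint [8, 9]. For example, [8] reaches approximate third-order points with $O(\epsilon^{-4})$ derivative evaluations. These methods rely on global minimization of a Taylor polynomial over the feasible part of a ball, which is NP-hard at order three [20]. We keep the exponent $4$ and make the iterations efficient. Our outer loop uses regularized Taylor models as in [7].

The spectral norm of a 3-tensor can be approximated within $O(\sqrt n)$ [11] and $O(\sqrt{n/\log n})$ [24]. Guarantees for inhomogeneous polynomials [12] are relative to the range between maximum and minimum, which is too weak for the example above. The form of guarantee we need, full value at a larger radius, was used by Awasthi, Dutta and Vijayaraghavan [3] to find adversarial examples. They observed that it accommodates an arbitrary constant term, and achieved it for quadratics over the $\ell_\infty$ ball.

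## 3 Model and Preliminaries

Vector norms are Euclidean, and multilinear maps have the operator norm. For a symmetric 3-tensor $T$, write $T(v)=T(v,v,v)$. By Banach's theorem [4], $\|T\|=\max_{\|v\|=1}|T(v)|$. A cubic polynomial is *$M$-bounded* if its linear, quadratic and cubic parts each have norm at most $M$.

An *$\alpha$-approximation* is a polynomial time algorithm that, in dimensions up to $n$, returns a unit vector $v$ with $|T(v)|\ge\|T\|/\alpha$. So [24] gives a deterministic one with $\alpha=O(\sqrt{n/\log n})$. The following standard fact lets us always assume $\alpha\le3\sqrt n$.

**Fact 3.1.** *From unit vectors $u,v$ one can compute a unit vector $d$ with $|T(d)|\ge|T(u,v,v)|/3$. Hence there is a $3\sqrt n$-approximation.*

*Proof.* Since $6T(u,v,v)=T(u+v)+T(u-v)-2T(u)$, one of $u+v$, $u-v$, $u$ works after normalization. Some matrix $T(e_i,\cdot,\cdot)$ has norm at least $\|T\|/\sqrt n$. Take $u=e_i$ and let $v$ be an eigenvector attaining that norm. ∎

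We minimize $f$ over

$$K=\{x\in\mathbb R^n:\ c_i(x)=0\ (i\in E),\quad c_i(x)\ge0\ (i\in I)\},$$

starting from a given $x_0\in K$. Let $k$ be the number of constraints, and put $K_\theta=\{x:\|c_E(x)\|\le\theta,\ c_I(x)\ge0\}$.

**Definition 3.2 ($(\eta,C)$-minimum).** A point $x\in K_\eta$ is an *$(\eta,C)$-minimum* if $f(y)\ge f(x)-\eta-C\|y-x\|^4$ for every $y\in K$.

**Definition 3.3 (Regularity).** Let $0<\theta\le1\le B$. For $x\in K_\theta$, let $A(x)=E\cup\{i\in I:c_i(x)\le\theta\}$, and let $J(x)$ be the Jacobian of the constraints in $A(x)$. The problem is *$(B,\theta)$-regular* if:

1. Within distance $1$ of $K_\theta$, the maps $f$ and $c$ are $C^4$ and their derivatives of orders $1$ to $4$ have norm at most $B$. Also $f(x_0)-\inf_{K_\theta}f\le B$.
2. For every $x\in K_\theta$, all eigenvalues of $J(x)J(x)^\top$ are at least $\theta^2$.

**Definition 3.4 (Degeneracy).** The multipliers at $x\in K_\theta$ are $\lambda=(JJ^\top)^{-1}J\nabla f(x)$, where $J=J(x)$. Call $x$ *nearly stationary* if $\|\nabla f(x)-J^\top\lambda\|\le\theta$ and $\lambda_i\ge-\theta$ for all $i\in A(x)\cap I$. The *degeneracy* $m$ is the largest number of indices $i\in A(x)\cap I$ with $\lambda_i\le\theta$ at a nearly stationary point.

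**A Note about the Model.** It is essential that $C$ does not depend on $\eta$, since gradient descent already gives $C=O(1/\eta)$. For fixed $C$, every limit of $(\eta,C)$-minima as $\eta\to0$ is an exact third-order local minimum on $K$.

Definitions 3.3 and 3.4 quantify the usual assumptions of nonlinear programming. Suppose $f$ and $c$ are $C^4$, some $K_\theta$ is compact, and the active gradients are linearly independent throughout $K$. By compactness, the problem is regular for all small $\theta$. For small $\theta$, the degeneracy is at most the largest number of active inequalities with zero multiplier at a KKT point. Thus $m=0$ for spheres, for orthogonality constraints, and under strict complementarity. In all cases $m\le|I|$.

Our algorithms are given $B$, $\theta$, and oracles for $f$, $c$ and their first three derivatives. They use real arithmetic. As is customary, we treat eigendecomposition and the maximization of a quadratic over a ball [17] as exact operations of polynomial cost. Hardness under $\mathrm P\ne\mathrm{NP}$ or ETH refers to deterministic algorithms on rational inputs. We have not optimized the absolute constants, which are large.

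## 4 Finding Descent Steps using Cubic Optimization

In this section we maximize a cubic $p$, which will later be the decrease predicted by a Taylor model. Let $N\ge3$ be an upper bound on $n$ and on the parameters $M,\delta,\sigma,\epsilon$ and their reciprocals.

**Theorem 4.1.** *Given an $M$-bounded cubic $p$ on $\mathbb R^n$ and $\delta,\sigma,\epsilon>0$, one can compute each of the following in time $\mathrm{poly}(n,\log N)$.*

*(a) A point $w$ with $\|w\|=O(\alpha\delta)$ and $p(w)\ge\max_{\|y\|\le\delta}p(y)-\epsilon$.*

*(b) A point $w$ with $p(w)-\sigma\|w\|^4\ge\max_y\big(p(y)-\Gamma_0\sigma\|y\|^4\big)-\epsilon$, where $\Gamma_0=O(\alpha^2)$.*

The algorithm in Figure 1 takes ordinary trust-region steps inside the ball, and records a few long steps from each iterate. We show that whenever a trust-region step makes little progress, one of the long steps exceeds the optimum.

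> Set $a=105\alpha$ and $z=0$. Repeat the following $1+\lceil4\ln(1+M(\delta+\delta^2+\delta^3)/\epsilon)\rceil$ times.
>
> 1. Expand $p(z+d)-p(z)=g\cdot d-Q(d)+T(d)$ by degree, and put $q(d)=g\cdot d-Q(d)$. Let $Q_+$ be $Q$ with its negative eigenvalues replaced by zero.
> 2. Let $d^{\rm tr}$ maximize $q(d)$ subject to $\|z+d\|\le\delta$. Let $d^{\rm eig}$ minimize $Q(d)$ subject to $\|d\|=\delta$.
> 3. For each power of two $\kappa\in[\epsilon/2,\,16M\delta^3]$, let $d^\kappa$ maximize $|T|$ within a factor $\alpha$ over the ellipsoid $\mathcal E_\kappa=\{d:\ Q_+(d)/\kappa+\|d\|^2/\delta^2\le1\}$.
> 4. Add $z$ to a list. Also add $z+td$ for each direction $d$ from steps 2 and 3 and each $t\in\{\pm4a,\pm8a\}$.
> 5. If $p(z+d^{\rm tr})>p(z)$, replace $z$ by $z+d^{\rm tr}$.

*Figure 1: The algorithm for maximizing a cubic at a larger radius.*

Step 3 is a tensor norm problem after a linear change of variables. Every direction has norm at most $2\delta$, so every listed point has norm at most $17a\delta$. Let $\mathrm{OPT}=\max_{\|y\|\le\delta}p(y)$, and call $G=\mathrm{OPT}-p(z)$ the *gap* of $z$.

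**Lemma 4.2.** *Suppose a round starts with gap $G>\epsilon$. Then either step 5 reduces the gap to at most $3G/4$, or step 4 lists a point $w$ with $p(w)\ge p(z)+32a^2G$.*

*Proof.* We first show that the second outcome holds if one of the directions $d$ satisfies

$$Q(d)\le\kappa\quad\text{and}\quad|T(d)|\ge\kappa/a\qquad\text{for some }\kappa\ge G/2.\tag{1}$$

The odd function $o(t)=t\,g\cdot d+t^3T(d)$ satisfies $o(8a)-2o(4a)=384a^3T(d)$. So some $t\in\{\pm4a,\pm8a\}$ has $o(t)\ge128a^3|T(d)|\ge128a^2\kappa$. For this $t$,

$$p(z+td)-p(z)=o(t)-t^2Q(d)\ge128a^2\kappa-64a^2\kappa\ge32a^2G.$$

Let $\omega=q(d^{\rm tr})$. There are three cases.

*Case 1: $Q(d^{\rm eig})\le-G$.* Take $d=d^{\rm eig}$ and choose $t=\pm8a$ with $o(t)\ge0$. The gain is at least $64a^2G$.

*Case 2: $\omega>G/2$.* Take $d=d^{\rm tr}$. The function $t\mapsto q(td)$ attains its maximum on $[0,1]$ at $t=1$. Hence $g\cdot d\ge2Q(d)$, which means $Q(d)\le\omega$. If $T(d)\ge-\omega/2$, step 5 gains at least $\omega/2>G/4$. Otherwise (1) holds with $\kappa=\omega$.

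*Case 3: neither of the above.* Let $z+e$ attain $\mathrm{OPT}$ and put $\tau=T(e)$, so that $q(e)+\tau=G$. Both $e$ and $e/2$ are feasible for the trust-region problem in step 2. From $q(e)\le G/2$ we get $\tau\ge G/2$. From $q(e/2)=q(e)/2+Q(e)/4\le G/2$ we get $Q(e)\le2\tau$.

The smallest eigenvalue of $Q$ exceeds $-G/\delta^2$, and $\|e\|\le2\delta$. Therefore

$$Q_+(e)\le Q(e)+4G\le10\tau.$$

Since $\epsilon/2<\tau\le8M\delta^3$, step 3 tries some $\kappa\in[\tau,2\tau)$. For this value, $e/\sqrt{14}\in\mathcal E_\kappa$, and so

$$|T(d^\kappa)|\ge\frac{\tau}{14^{3/2}\alpha}\ge\frac{\kappa}{105\alpha}.$$

Also $Q(d^\kappa)\le Q_+(d^\kappa)\le\kappa$. Thus (1) holds. ∎

*Proof of Theorem 4.1.* The initial gap is at most $M(\delta+\delta^2+\delta^3)$. By Lemma 4.2 and the number of rounds, the list contains a point $z$ with $\|z\|\le\delta$ whose gap $G$ satisfies

$$G\le\epsilon,\qquad\text{or}\qquad p(w)\ge\mathrm{OPT}+31a^2G\ \text{ for some listed }w.\tag{2}$$

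Returning the best listed point proves (a).

For (b), put $\Gamma_0=16\cdot2701a^2$, $R=\max(1,3M/\sigma)$ and $\delta_0=\min(1,\epsilon/(3M))$. Run Figure 1 for every power of two $\delta\in[\delta_0,2R]$. Return the listed point with the largest value of $p(w)-\sigma\|w\|^4$.

Let $y$ maximize $p(y)-\Gamma_0\sigma\|y\|^4$. Then $p(y)-p(0)\ge\sigma\|y\|^4$, so $\|y\|\le R$. If $\|y\|\le\delta_0$, then $p(y)\le p(0)+\epsilon$ and the origin suffices. Otherwise consider a run with $\|y\|\le\delta\le2\|y\|$, for which $\mathrm{OPT}\ge p(y)$, and take $z,G$ as in (2).

If $G\le\max(\epsilon,2700a^2\sigma\delta^4)$, then

$$p(z)-\sigma\|z\|^4\ge p(y)-\epsilon-2701a^2\sigma\delta^4\ge p(y)-\Gamma_0\sigma\|y\|^4-\epsilon.$$

If not, the point $w$ in (2) satisfies

$$p(w)-\sigma\|w\|^4\ge p(y)+31a^2G-17^4a^4\sigma\delta^4\ge p(y),$$

because $31\cdot2700>17^4$. ∎

We now impose bounds on $m$ variables. These bounds may not be relaxed. Since Theorem 4.1 loses no fraction of the value, we can fix the bounded variables and apply it to the others. Trying all their values on a uniform grid would cost $N^{O(m)}$. A second use of Figure 1 gives a much shorter list of values to try.

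**Theorem 4.3.** *Let $p$ be an $M$-bounded cubic, and let $U=\{y\in\mathbb R^n:y_i\ge-s_i\text{ for }i\le m\}$ with all $s_i\ge0$. In time $(m\log N)^{O(m)}\,\mathrm{poly}(n,\log N)$ one can find $w\in U$ such that $p(w)-\sigma\|w\|^4\ge p(0)$ and*

$$p(w)-\sigma\|w\|^4\ \ge\ \max_{y\in U}\big(p(y)-\Gamma\sigma\|y\|^4\big)-\epsilon.$$

*Here $\Gamma=O(\alpha^2)$ does not depend on $m$.*

*Proof.* For $m=0$ this is Theorem 4.1(b), with the first factor in the running time read as $1$. Let $m\ge1$, and write points as $(u,z)$ with $u\in\mathbb R^m$. Put

$$C_0=17\cdot210,\qquad\Gamma=2(4C_0)^4\Gamma_0,\qquad P(y)=p(y)-\Gamma\sigma\|y\|^4.$$

We return the best of a set of candidates that includes the origin.

As before, a maximizer of $P$ on $U$ has norm at most $R=\max(1,3M/\sigma)$. Let $\Lambda=\mathrm{poly}(N)$ be a Lipschitz constant of $P$ on the ball of radius $R+1$, and put $\epsilon'=\min(1,\epsilon/(3\Lambda))/\sqrt m$. Add $\epsilon'$ to the first $m$ coordinates of the maximizer. This gives a point $y$ with

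$$P(y)\ge\max_UP-\epsilon/3,\qquad\|y\|\le R+1,\qquad y_i\ge-s_i+\epsilon'\quad(i\le m).$$

If $\|y\|\le\epsilon'$, the origin suffices. Otherwise, by trying all powers of two in $[\epsilon',2R+2]$, we may assume that we know $\delta$ with $\|y\|\le\delta\le2\|y\|$.

*Step 1: an ellipsoid that contains $y$ and can be enlarged inside $U$.* Let

$$h_i(t)=\frac{\min(t+s_i,\ \delta)}{C_0\sqrt{2m}}.$$

For each $i\le m$, form a grid that starts at $\max(-s_i+\epsilon',-\delta)$, moves from $t$ to $t+h_i(t)$, and stops before passing $\delta$. The slack $t+s_i$ grows geometrically until it reaches $\delta$, and after that the spacing is constant. So the grid has $O(\sqrt m\log N)$ points.

We try every point $u^0$ of the product grid. For one of them, $|y_i-u^0_i|\le h_i(u^0_i)$ for all $i\le m$, and hence $\|u^0\|\le2\delta$.

Consider the axis-parallel ellipsoid centered at $(u^0,0)$ whose first $m$ semi-axes are $\sqrt{2m}\,h_i(u_i^0)$ and whose other semi-axes are $\sqrt2\,\delta$. Its dilation by $C_0$ about the center lies in $U$, by the definition of $h_i$. For the right $u^0$, the ellipsoid contains $y$, and every point of the dilation has norm at most $2C_0\delta\le4C_0\|y\|$.

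*Step 2: a short list of values of $u$.* Translate and rescale the coordinates so that this ellipsoid is the unit ball. Consider a run of Figure 1 with radius $1$, accuracy $\epsilon/3$, and approximation factor $2$ in step 3. Then $17a=C_0$. By (2), any such run lists a point that, in the original coordinates, satisfies

$$(u,z')\in U,\qquad p(u,z')\ge p(y)-\epsilon/3,\qquad\|(u,z')\|\le4C_0\|y\|.\tag{3}$$

We cannot carry out this run efficiently, but we can enumerate the possibilities for $u$. The iterates and the directions $d^{\rm tr},d^{\rm eig}$ do not depend on step 3, so we can compute them. It remains to enumerate the first $m$ coordinates of a valid $d^\kappa$.

Write $\mathcal E_\kappa$ as the image of the unit ball under a matrix $W$. Let $V$ be the span of the first $m$ rows of $W$, and let $v$ maximize $|T(Wv)|$ on the unit ball. Fix an orthonormal basis of $V$. Round the components of $v$ along this basis towards zero, to multiples of $1/(6\sqrt m)$, and keep the component orthogonal to $V$.

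The resulting vector $v'$ has $\|v'\|\le1$ and $\|v-v'\|\le1/6$. By Banach's theorem,

$$|T(Wv')|\ge(1-3/6)\,|T(Wv)|,$$

so $Wv'$ is a valid choice of $d^\kappa$. Its first $m$ coordinates depend only on the projection of $v'$ onto $V$, which takes at most $(13\sqrt m)^m$ values.

Over all choices of $\delta$, $u^0$, round and $\kappa$, we obtain a list of $(m\log N)^{O(m)}$ feasible values of $u$. For one of them, some $z'$ satisfies (3).

*Step 3: the free variables.* For every listed $u$, apply Theorem 4.1(b) to $p(u,\cdot)$ with parameters $2\sigma$ and $\epsilon/3$. Call the result $z$, and take $(u,z)$ as a candidate. For the value of $u$ in (3),

$$\begin{aligned}
p(u,z)-\sigma\|(u,z)\|^4&\ge p(u,z)-2\sigma\|z\|^4-2\sigma\|u\|^4\\
&\ge p(u,z')-2\Gamma_0\sigma\|(u,z')\|^4-\epsilon/3\\
&\ge P(y)-2\epsilon/3\ \ge\ \max_UP-\epsilon.
\end{aligned}$$

All cubics that arise are $\mathrm{poly}(N)$-bounded, which gives the running time. ∎

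## 5 From Descent Steps to Constrained Local Minima

We now state the main result.

**Theorem 5.1.** *For a $(B,\theta)$-regular problem of degeneracy $m$ and any $\eta\in(0,1)$, one can find an $(\eta,C)$-minimum $x$ with $f(x)\le f(x_0)$ and*

$$C=\alpha^2\cdot\mathrm{poly}(B/\theta).$$

*The algorithm makes $O(B/\eta)+\mathrm{poly}(B/\theta)$ iterations and runs in time $m^{O(m)}\,\mathrm{poly}(n,k,B,1/\theta,1/\eta)$.*

Near each iterate we use the values of the nearly active constraints as coordinates. Fix $x\in K_\theta$, put $A=A(x)$, and let the columns of $Z$ be an orthonormal basis of $\ker J(x)$. Define

$$\Psi(y)=\big(c_A(y)-c_A(x),\ Z^\top(y-x)\big)\in\mathbb R^n,\qquad\rho=\frac\theta{2B},\qquad r=\frac{\theta^2}{4B}.$$

The next lemma is a quantitative inverse function theorem. Its proof is in Appendix A.

**Lemma 5.2.** *For $\|u\|<r$ there is a unique point $\Phi(u)$ within distance $\rho$ of $x$ with $\Psi(\Phi(u))=u$. It can be computed to accuracy $\xi$, inside that ball, with $O(\log(1/\xi))$ evaluations of $c$. The constraints outside $A$ are positive on that ball.*

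*The function $F=f\circ\Phi$ is $C^4$. Its derivatives of orders $1$ to $4$ are bounded by an explicit $M=\mathrm{poly}(B/\theta)\ge1$. Its cubic Taylor polynomial at $0$ is computable in polynomial time, and $\nabla F(0)=(\lambda,\ Z^\top\nabla f(x))$.*

In these coordinates, the allowed steps form the set

$$U=\{u:\ u_i=0\ (i\in E),\quad u_i\ge-c_i(x)\ (i\in A\cap I)\}.$$

The algorithm in Figure 2 uses the parameters

$$\beta=\frac{2M}r,\qquad\sigma=\frac{24M}{r^3},\qquad\epsilon=\min\Big(\frac\eta7,\frac{\theta^2}{2\beta}\Big),\qquad\xi=\frac{\epsilon^2}{4nB^2M}.$$

> Start from $x=x_0$ and repeat.
>
> 1. Maximize $-\nabla F(0)\cdot u-\frac\beta2\|u\|^2$ over $u\in U$. If the value is at least $\epsilon$, go to step 3.
> 2. Let $S=\{i\in A\cap I:\lambda_i>\theta\}$. Let $p$ be the cubic Taylor polynomial of $F(0)-F$, restricted to $u_E=0$ and $u_S=0$. Apply Theorem 4.3, with the remaining bounds of $U$, to get $u$. If $p(u)-\sigma\|u\|^4<\epsilon$, output $x$ and stop.
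> 3. Obtain $u'$ by adding $B\xi$ to the coordinates of $u$ in $A\cap I$. Replace $x$ by $\Phi(u')$, computed to accuracy $\xi$.

*Figure 2: The algorithm for finding a constrained third-order local minimum.*

*Proof of Theorem 5.1.* We bound the number of iterations, then the cost of step 2, and finally verify the output.

*Progress.* Every $u$ that reaches step 3 satisfies

$$\|u\|\le r/2,\qquad F(u)\le f(x)-\epsilon.$$

In step 1, $u$ is the projection of $-\nabla F(0)/\beta$ onto $U$. So $\|u\|\le M/\beta=r/2$, and the decrease follows from $\beta\ge M$. In step 2, a norm $s>r/2$ would give $p(u)\le M(s+s^2+s^3)<\sigma s^4$, which is excluded. The decrease follows because the Taylor remainder is at most $M\|u\|^4/24\le\sigma\|u\|^4$.

We have $\|u'-u\|\le\sqrt nB\xi<r/2$, so $\Phi(u')$ is defined. The error $\xi$ changes $c$ by at most $B\xi$. Hence the new iterate satisfies every inequality constraint exactly, and $c_E$ moves by at most $B\xi$. The new value of $f$ is at most

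$$F(u)+M\sqrt nB\xi+B\xi\le f(x)-\epsilon/2.$$

Throughout the first $2B/\epsilon+1$ moves we therefore have

$$\|c_E(x)\|\le3B^2\xi/\epsilon\le\epsilon/M\le\min(\theta,\eta).\tag{4}$$

These iterates lie in $K_\theta$, where $f$ can fall by at most $B$. So there are at most $2B/\epsilon$ moves.

*The cost of step 2.* The problem in step 1 separates over the coordinates, and each contributes a nonnegative amount. The coordinates outside $A$ together contribute $\|\nabla f(x)-J^\top\lambda\|^2/(2\beta)$. A coordinate $i\in A\cap I$ contributes $\lambda_i^2/(2\beta)$ if $\lambda_i\le\beta c_i(x)$, and at least $\lambda_ic_i(x)/2$ otherwise.

We reach step 2 only if the total is less than $\epsilon\le\theta^2/(2\beta)$. In that case $x$ is nearly stationary, and

$$\sum_{i\in S}\lambda_ic_i(x)\le2\epsilon.\tag{5}$$

By Definition 3.4, at most $m$ bounds remain in step 2. Theorem 4.3 applies with $N=\mathrm{poly}(n,B,1/\theta,1/\eta)$. Since $(\ln N)^j\le j!\,N$ for every $j$, its cost is $m^{O(m)}\mathrm{poly}(N)$.

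*The output.* Suppose the algorithm stops at $x$. By Theorem 4.3,

$$p(v)\le2\epsilon+\Gamma\sigma\|v\|^4\qquad\text{for all }v\in U\text{ with }v_S=0.\tag{6}$$

Put $r_0=\min(r/2,\theta/M)/(2B)$ and let $y\in K$. If $\|y-x\|>r_0$, then

$$f(y)\ge f(x)-B\ge f(x)-Br_0^{-4}\|y-x\|^4.$$

Otherwise let $u=\Psi(y)$. Then $\|u\|\le2B\|y-x\|\le\min(r/2,\theta/M)$, and $y=\Phi(u)$. Let $v$ be $u$ with its coordinates in $E\cup S$ set to zero, so that $v\in U$.

On the segment from $v$ to $u$, the gradient of $F$ is within $\theta$ of $\nabla F(0)$. Thus $0\le\partial_iF\le2\lambda_i$ on this segment for every $i\in S$. Also $u_i\ge-c_i(x)$ for $i\in S$, and $u_E=-c_E(x)$. The mean value theorem, (4) and (5) give

$$F(u)-F(v)\ge-2\sum_{i\in S}\lambda_ic_i(x)-M\|c_E(x)\|\ge-5\epsilon.$$

Taylor's theorem and (6) give $F(v)\ge f(x)-2\epsilon-(\Gamma+1)\sigma\|v\|^4$. Since $\|v\|\le2B\|y-x\|$,

$$f(y)\ge f(x)-7\epsilon-16B^4(\Gamma+1)\sigma\|y-x\|^4.$$

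So $x$ is an $(\eta,C)$-minimum with $C=\max\{Br_0^{-4},\ 16B^4(\Gamma+1)\sigma\}$. ∎

When no change of coordinates is needed, $C$ depends on $f$ only through the Lipschitz constant of its third derivative.

**Theorem 5.3.** *Let the third derivative of $f$ be $L$-Lipschitz, and let $K$ be defined by lower bounds on $m\ge0$ of the variables. Let $\Delta=f(x_0)-\inf_Kf$, and let $M$ bound the first three derivatives on $\{x\in K:f(x)\le f(x_0)\}$. Then an $(\eta,O(\alpha^2L))$-minimum can be found with at most $2\Delta/\eta+1$ calls to Theorem 4.3. In particular, $C=O(nL/\log n)$ is achievable.*

*Proof.* Take $\sigma=L/24$ and $\epsilon=\eta/2$. Let $p$ be the cubic Taylor polynomial of $f(x)-f(x+\cdot)$, and apply Theorem 4.3 on $U=K-x$. Move to $x+w$ if $p(w)-\sigma\|w\|^4\ge\epsilon$, and stop otherwise.

Each move lowers $f$ by at least $\epsilon$. On stopping, $p(v)\le\eta+\Gamma\sigma\|v\|^4$ for all $v\in U$. Hence $f(x+v)\ge f(x)-\eta-(\Gamma+1)\sigma\|v\|^4$. ∎

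**Remark 5.4.** Given a small $\epsilon_3>0$, apply Theorem 5.1 with $\eta=\epsilon_3\delta^3/2$, where $\delta=\epsilon_3/(2(C+B))$. The cubic Taylor model of $f$ at the output then decreases by at most $\epsilon_3\delta^3$ on the feasible part of the $\delta$-ball. This is a third-order criticality condition of the kind used in [8], reached in $O(\epsilon_3^{-4})$ iterations when the other parameters are fixed.

## 6 Computational Intractability of Finding Third-Order Local Minima

We first show that the factor $\alpha^2$ cannot be improved, even without constraints. The results of this section apply to any algorithm, whether or not it is a descent method.

**Theorem 6.1.** *Let $C=C(n)\ge1$. Suppose an algorithm finds, in time $\mathrm{poly}(n,1/\eta)$, an $(\eta,C)$-minimum of any function $p(x)+\|x\|^4$ on $\mathbb R^{2n}$, where $p$ is a $1$-bounded cubic. Then there is a $108\sqrt C$-approximation of the tensor norm in dimension $n$.*

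For these functions, started at $0$, the parameters $L,\Delta,M$ of Theorem 5.3 are absolute constants. So the two theorems match up to constant factors and a doubling of the dimension.

*Proof.* By Fact 3.1 we may assume $C\le n$. Scale $T$ to have Frobenius norm in $[1/2,1]$, so that $\tau=\|T\|$ lies in $[n^{-3/2}/2,\,1]$. For each power of two $\mu\in[n^{-3/2}/(72\sqrt C),\,1]$, run the algorithm on

$$f(x)=\mu^2\|v\|^2-T(u,v,v)+\|x\|^4,\qquad x=(u,v),\qquad\eta=\frac{\mu^4}{5000C^3}.$$

One of these values satisfies $18\sqrt C\mu\le\tau\le36\sqrt C\mu$. We claim that its output has $|T(u,v,v)|>\mu\|u\|\|v\|^2$. Normalizing $u,v$ and applying Fact 3.1 then proves the theorem.

Suppose the claim fails. Put $P=\mu^2\|v\|^2$ and $R=\|x\|^4$. Then

$$|T(u,v,v)|\le\tfrac12\sqrt{PR}\le\tfrac14(P+R),$$

so $f(x)\ge0$. For $h\in[0,1]$ we also have

$$f(x)-f((1-h)x)\ge h(P+R)-3h|T(u,v,v)|\ge hR/4.$$

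The left side is at most $\eta+Ch^4R$. Taking $h=1/(2C)$ gives $R\le16C\eta$.

Let $e$ be a unit vector with $T(e)=\tau$. Put $t=\mu/(6\sqrt C)$ and $y=t(e,e)$. Since $\|y-x\|^4\le8(4t^4+R)$,

$$\begin{aligned}
0\le f(x)&\le f(y)+\eta+C\|y-x\|^4\\
&\le\mu^2t^2-\tau t^3+36Ct^4+129C^2\eta\\
&\le-\frac{\mu^4}{36C}+129C^2\eta<0.
\end{aligned}$$

This is a contradiction. ∎

Barak et al. [5] proved under ETH that, for every fixed $\nu<1/2$, the $2\to4$ norm of an $n\times n$ matrix cannot be approximated within $\exp(\log^\nu n)$ in polynomial time. For a matrix with rows $a_i$, the cubic form $\sum_iu_i\langle a_i,v\rangle^2$ has norm $2/(3\sqrt3)$ times the square of the $2\to4$ norm. This gives the following.

**Corollary 6.2.** *Under ETH, no algorithm as in Theorem 6.1 achieves $C\le\exp(\log^\nu n)$ for a fixed $\nu<1/2$.*

We turn to the two conditions on the constraints. Part (a) below adapts the classical hardness of copositivity [19, 22] to our search problem. Part (b) is specific to third order, since quadratics can be optimized in polynomial time over a ball intersected with a fixed number of quadratic constraints [6].

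**Theorem 6.3.** *Fix any polynomial $C=C(n)\ge1$.*

*(a) Under ETH, no algorithm finds an $(\eta,C)$-minimum in time $2^{o(m)}\mathrm{poly}(n,B,1/\eta)$, even for quadratics on $[0,1]^n$, where $\theta=1/3$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $(\eta,C)$-minimum of a cubic, in time polynomial in its description and $1/\eta$, over*

$$K=\{(s,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}:\ t^2\le s,\quad\|y\|^2\le s,\quad s\le t\}.$$

The set in (b) is compact and convex, and $(3/8,1/2,0)$ is strictly feasible. Its first two constraints have the same gradient at the origin. Both parts use the following lemma.

**Lemma 6.4.** *Let $0<\gamma\le1\le R$. Suppose that for every $\rho\in(0,1]$ some point of $K$ has norm at most $\rho$ and value at most $-\gamma\rho^3$. Let $x\in K$ satisfy $\|x\|\le R$ and $f(x)\ge0$. Suppose that for every $h\in[0,1]$ there is $x_h\in K$ with*

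$$\|x-x_h\|\le2h\|x\|,\qquad f(x)-f(x_h)\ge h\gamma\|x\|^3.$$

*Then $x$ is not an $(\eta,C)$-minimum for any $\eta\le\gamma^5/(2^{18}C^4R)$.*

*Proof.* Suppose it is. Put $\rho=\gamma/(32C)$, so that $\eta\le\gamma^2\rho^3/(8CR)$. Comparing $x$ with $x_h$ gives

$$h\gamma\|x\|^3\le\eta+16CRh^4\|x\|^3.$$

With $h=\gamma/(4CR)$, this yields $\|x\|^3\le8CR\eta/\gamma^2\le\rho^3$. Now compare $x$ with the point given by the first hypothesis:

$$0\le f(x)\le-\gamma\rho^3+\eta+16C\rho^4=\eta-\gamma\rho^3/2<0.\qquad∎$$

*Proof of Theorem 6.3.* We use the Motzkin–Straus theorem [18]. For a graph with clique number $\omega$, the maximum of $\sum_{\text{edges }ij}x_ix_j$ over the probability simplex is $(1-1/\omega)/2$. Equivalently, the minimum of $H(x)=\|x\|^2+2\sum_{\text{edges }ij}x_ix_j$ over the simplex is the reciprocal of the independence number.

*Part (a).* We decide whether an $n$-vertex graph has an independent set of size $j$, where $2\le j\le n$. Let

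$$f(x)=(j-\tfrac12)H(x)-\Big(\sum_ix_i\Big)^2,\qquad\gamma_0=\frac1{2n}.$$

On $[0,1]^n$ this problem is $(\mathrm{poly}(n),1/3)$-regular, with $m\le n$. Run the algorithm, and accept if its output satisfies $f(x)<\gamma_0(\sum_ix_i)^2$.

**NO case.** By the Motzkin–Straus theorem, no feasible point is accepted.

**YES case.** Let $e$ be the uniform distribution on an independent set of size $j$. Then $f(\rho e)\le-\gamma_0\rho^2$. A rejected point satisfies $f(x)\ge\gamma_0\|x\|^2$ and $f(x)-f((1-h)x)\ge hf(x)$. So Lemma 6.4 applies with $R=\sqrt n$ and $\gamma=\gamma_0/\sqrt n$. For a suitable $\eta=1/\mathrm{poly}(n)$, the output must be accepted.

This solves Independent Set in time $2^{o(n)}$, which contradicts ETH [13].

*Part (b).* Following Nesterov [20], consider the cubic form $\sum_{\text{edges }ij}w_{ij}v_iv_j$ in the variables $y=(v,w)$. By the Motzkin–Straus theorem, its squared norm is $\frac2{27}(1-1/\omega)$. After a rational rescaling, it is therefore NP-hard to distinguish $\|T\|\ge1+\gamma_0$ from $\|T\|\le1-\gamma_0$, for some $\gamma_0=1/\mathrm{poly}(n)$. Let $f=f_2+f_3$, where

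$$f_2=3(s-t^2),\qquad f_3=t^3-T(y).$$

Accept if the output $x=(s,t,y)$ satisfies $T(y)>(1-\gamma_0)\|y\|^3$.

**NO case.** If $\|T\|\le1-\gamma_0$, no point is accepted.

**YES case.** We check the hypotheses of Lemma 6.4 for a rejected point, with $\gamma=\gamma_0/6$ and $R=2$. Let $e$ be a unit vector with $T(e)\ge1+\gamma_0$. For $b=\rho/\sqrt3$, the feasible point $(b^2,b,be)$ has norm at most $\rho$ and value at most $-\gamma_0b^3\le-\gamma\rho^3$.

Let $x\in K$ be rejected and put $r=\sqrt s$. Then $0\le t\le r\le1$, $\|y\|\le r$ and $\|x\|\le\sqrt3\,r$. Since $r^3-t^3\le\frac32(r^2-t^2)$,

$$f_3\ge t^3-(1-\gamma_0)r^3\ge\gamma_0r^3-f_2/2.$$

As $f_2\ge0$, this gives $f(x)\ge0$.

For $\ell=1-h$, the point $x_h=(\ell^2s,\ell t,\ell y)$ is feasible and satisfies $\|x-x_h\|\le2h\|x\|$. Using $1-\ell^3\le2(1-\ell^2)$,

$$f(x)-f(x_h)=(1-\ell^2)f_2+(1-\ell^3)f_3\ge h\gamma_0r^3\ge h\gamma\|x\|^3.$$

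So for a suitable $\eta=1/\mathrm{poly}(n)$, the output must be accepted. ∎

## 7 Future Directions

Our upper and lower bounds on the running time differ by a factor $\log m$ in the exponent, and we do not know which is correct. For curved constraints, we have not determined the best dependence of $C$ on $B/\theta$. By Theorem 6.1, lowering the dependence of $C$ on the dimension requires a better approximation of the tensor norm, but tensors that come from specific learning problems may be easier. A practical method would also need much smaller constants, and ideally would use only stochastic gradients.

## Appendix A: Proof of Lemma 5.2

Let $W=D\Psi(x)$. The matrix $WW^\top$ is block diagonal, with blocks $JJ^\top$ and the identity. Hence $\|W^{-1}\|\le1/\theta$. On the ball of radius $\rho$ around $x$ we have $\|D\Psi(y)-W\|\le B\rho=\theta/2$, and so $\|D\Psi(y)^{-1}\|\le2/\theta$.

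For $\|u\|<r$, the map

$$y\mapsto y+W^{-1}(u-\Psi(y))$$

is $\frac12$-Lipschitz on this ball, and it moves $x$ by less than $r/\theta=\rho/2$. It therefore maps the ball into its interior. Its unique fixed point is $\Phi(u)$, and iterating from $x$ halves the error at every step. For $i\notin A$, we have $c_i\ge\theta-B\rho>0$ on the ball.

By the inverse function theorem, $\Phi$ is $C^4$ and $\|D\Phi\|\le2/\theta$. Differentiate the identity $\Psi(\Phi(u))=u$ a total of $j$ times, for $2\le j\le4$. This expresses $D\Psi\cdot D^j\Phi$ as a sum of a constant number of terms. Each term is a derivative of $\Psi$ of order between $2$ and $j$, applied to derivatives of $\Phi$ of order less than $j$. By induction, $\|D^j\Phi\|\le\mathrm{poly}(B/\theta)$.

The chain rule gives a bound $M$ of the same form for the derivatives of $F$. At $u=0$, these identities compute the first three derivatives of $F$ from those of $f$ and $c$ at $x$.

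Finally, $\nabla f(x)=J^\top\lambda+ZZ^\top\nabla f(x)=W^\top(\lambda,\ Z^\top\nabla f(x))$. Since $\nabla F(0)=W^{-\top}\nabla f(x)$, the formula for the gradient follows. ∎
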